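# Exact Recovery by Facility Location: A Direct Proof and Application to the Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the theorem of Xu and Elhamifar that three conditions on a dataset make the convex relaxation of the uncapacitated facility location recover a given set of representatives. We prove it by one chain of two inequalities. After subtracting a threshold from each column of the dissimilarity matrix, we replace the entries in each row of the assignment matrix by the row maximum inside the row's cluster and by zero outside. This cannot increase the shifted cost, and what remains is non-negative by the medoid condition. The proof uses no result from optimization theory. The same chain gives uniqueness when the medoids are unique and, when the conditions fail, bounds the suboptimality of the ground-truth summary by the three training losses of Xu and Elhamifar.

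## 1 Introduction

Subset selection summarizes a dataset by a few of its own points. The facility location criterion does so by balancing the number of selected points against the cost of encoding the data by them. Since this problem is NP-hard, one often solves a convex relaxation [2, 3] and asks when it returns the desired points. Xu and Elhamifar [1, Theorem 1] give three sufficient conditions, which they turn into a loss function for supervised summarization.

**Recovery via Dual Certificates.** The proof in [1] rewrites the relaxation for $N$ points as a linear program with $N$ additional variables. It introduces $2N^2+N$ multipliers, specifies them by cases, and verifies nine families of Karush-Kuhn-Tucker (KKT) conditions. Non-representative points need a separate estimate, after which their multipliers are adjusted to meet an equality constraint.

Related guarantees under cluster separation appear in [2, 3, 4]. The closest earlier result is due to Nellore and Ward [5, Corollary 7], whose proof arrives at essentially the same three conditions for the cardinality-constrained problem. Their corollary is short, but it rests on a KKT characterization derived in an appendix. The criteria in [6, 7] likewise rest on linear programming duality. For the uncapacitated problem, the shortest route we know from the literature is to derive the condensed dual [8], check that a certificate is feasible, and use complementary slackness for uniqueness.

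**Recovery via Direct Comparison.** In this paper, we compare the cost of an arbitrary feasible assignment with that of the ground truth, term by term. Each of the three conditions supplies one sign, and representatives and non-representatives are treated alike. There is no auxiliary program, optimality criterion or preliminary lemma. The whole calculation is display (6).

**Remark 1** *The thresholds we subtract are not new. They are the multipliers $\theta_j^*$ of [1], and the equal sharing of the selection cost within a cluster already appears in [5]. The reading of such numbers as cost shares is classical [9], as is subtracting constants from the columns of a cost matrix [10]. Our calculation can be viewed as weak duality carried out by hand. The simplification is that the hypotheses already determine the sign of every shifted dissimilarity, so the other $2N^2$ multipliers need not be constructed or checked.*

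**Paper Organization.** Section 2 defines the two optimization problems. Section 3 states the theorem and its consequences. Section 4 gives examples that delimit the statement, and Section 5 concludes. The supplementary section contains the complete proofs.

## 2 Background on Subset Selection

**Facility Location.** For points indexed by $1,\dots,N$, let $d_{ij}$ be the cost of representing $j$ by $i$. As in [1], we assume $d_{jj}<d_{ij}$ for $i\neq j$. Given $\lambda\ge 0$, the uncapacitated facility location problem is

$$\min_{\emptyset\ne\mathcal S\subseteq\{1,\dots,N\}}\ \Phi(\mathcal S)\triangleq\lambda|\mathcal S|+\sum_{j}\min_{i\in\mathcal S}d_{ij}. \tag{1}$$

**Sparse Convex Relaxation.** Let $z_{ij}$ be the fraction of point $j$ assigned to point $i$. The relaxation penalizes the $\ell_p$-norm of each row of $Z=(z_{ij})$. The main theorem of [1] concerns $p=\infty$, i.e.,

$$\min_Z\ F(Z)\triangleq\lambda\sum_i\max_j z_{ij}+\sum_{i,j}d_{ij}z_{ij}\quad\text{s.t.}\quad z_{ij}\ge0,\ \ \sum_i z_{ij}=1,\ \ \forall i,j. \tag{2}$$

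The representatives selected by $Z$ are the indices of its nonzero rows.

## 3 Recovery of Ground-Truth Representatives

In this section, we state the recovery theorem, followed by its consequences for problem (1) and for the training loss.

### 3.1 Problem Setting

The theorem concerns one dataset and one representation at a time, so we omit both from the notation. In [1], $d_{ij}=\|f_\Theta(\boldsymbol y_i)-f_\Theta(\boldsymbol y_j)\|_2$, but we need neither symmetry nor the triangle inequality.

Let $\mathcal R\ne\emptyset$ be the set of ground-truth representatives. Assign each point $j$ to an $r\in\mathcal R$ minimizing $d_{rj}$, breaking ties arbitrarily (condition 2 below rules them out). Let $\mathcal G_r$ be the cluster of points assigned to $r$. The clusters partition the dataset, and $r\in\mathcal G_r$. A *medoid* of $\mathcal G_r$ is a point $i\in\mathcal G_r$ minimizing $\sum_{j\in\mathcal G_r}d_{ij}$.

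Let $Z^*$ be the binary matrix of this assignment. It is feasible for (2), selects exactly $\mathcal R$, and has cost

$$F(Z^*)=\Phi(\mathcal R)=\sum_{r\in\mathcal R}\Big(\lambda+\sum_{j\in\mathcal G_r}d_{rj}\Big). \tag{3}$$

### 3.2 Recovery Guarantees

**Theorem 1** *Assume that the following hold for every $r\in\mathcal R$:*

1. *(Medoid) $\ \sum_{j\in\mathcal G_r}d_{rj}\le\sum_{j\in\mathcal G_r}d_{ij}$ for all $i\in\mathcal G_r$;*
2. *(Inter-cluster) $\ d_{ij}>d_{rj}+\lambda/|\mathcal G_r|$ for all $j\in\mathcal G_r$ and $i\notin\mathcal G_r$;*
3. *(Intra-cluster) $\ d_{ij}\le d_{rj}+\lambda/|\mathcal G_r|$ for all $i,j\in\mathcal G_r$.*

*Then $Z^*$ is an optimal solution of (2). Moreover, every optimal solution assigns each point only to medoids of that point's cluster. In particular, if every cluster has a single medoid, then $Z^*$ is the only optimal solution.*

The hypotheses are exactly those of [1, Theorem 1], and the optimality of $Z^*$ is what is proved there under the name of recovery. The last two assertions describe what other solutions can exist. Section 4 shows that uniqueness can fail when medoids are tied. We also obtain the exactness of the relaxation [1, Corollary 1].

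**Corollary 1** *Under conditions 1–3, problems (1) and (2) have the same optimal value, and $\mathcal R$ solves (1). It is the only solution if every cluster has a single medoid.*

**Training Loss.** With $(x)_+=\max\{x,0\}$, the three losses of [1] for one dataset are

$$\begin{aligned}
\mathcal L_{medoid}&=\sum_{r\in\mathcal R}\sum_{i\in\mathcal G_r}\Big(\sum_{j\in\mathcal G_r}(d_{rj}-d_{ij})\Big)_+,\\
\mathcal L_{inter}&=\sum_{r\in\mathcal R}\sum_{j\in\mathcal G_r}\sum_{i\notin\mathcal G_r}\Big(d_{rj}+\frac{\lambda}{|\mathcal G_r|}-d_{ij}\Big)_+,\\
\mathcal L_{intra}&=\sum_{r\in\mathcal R}\sum_{i,j\in\mathcal G_r}\Big(d_{ij}-d_{rj}-\frac{\lambda}{|\mathcal G_r|}\Big)_+.
\end{aligned}\tag{4}$$

The guarantee in [1] applies only when all three vanish. Our proof also gives a guarantee when they do not.

**Corollary 2** *Whether or not conditions 1–3 hold, we have*

$$\Phi(\mathcal R)-\min\Phi\ \le\ \Phi(\mathcal R)-\min F\ \le\ \mathcal L_{medoid}+\mathcal L_{inter}+\mathcal L_{intra}, \tag{5}$$

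*where the minima are the optimal values of (1) and (2).*

## 4 Examples

In this section, we show that two natural strengthenings of Theorem 1 are false. In both cases we take two points at distance one, $\mathcal R=\{1\}$ and $\lambda=4$.

**Tied Medoids.** Condition 1 holds with equality, condition 2 is vacuous, and condition 3 holds because $1\le\lambda/2$. For every $s\in[0,1]$, the matrix with rows $(s,s)$ and $(1-s,1-s)$ has cost $5=F(Z^*)$. Thus conditions 1–3 alone force neither uniqueness nor integrality of all optimal solutions.

**Choice of Norm.** The supplement of [1] states a variant for $p=2$, which is neither proved nor used there. It changes the margin to $\lambda/\sqrt{|\mathcal G_r|}$ and adds the condition $d_{rj}\le(1-1/\sqrt{|\mathcal G_r|})\lambda+d_{ij}$ for $i,j\in\mathcal G_r$. Our example meets these conditions, since $1\le2\sqrt2$ and $1\le4-2\sqrt2$. However, with $\ell_2$ row norms, $Z^*$ costs $4\sqrt2+1>6.65$, while the feasible matrix with rows $(4/7,3/7)$ and $(3/7,4/7)$ costs $46/7<6.58$. Hence that variant does not hold as stated. The main theorem of [1] is unaffected.

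## 5 Conclusions

We proved the recovery theorem of Xu and Elhamifar, under its original hypotheses, by a termwise comparison of costs. The inter-cluster and intra-cluster conditions give one inequality and the medoid condition gives the other. Their equality case yields uniqueness in the absence of ties, and the training losses bound the amounts by which they can fail.

## References

[1] C. Xu and E. Elhamifar. Deep supervised summarization: Algorithm and application to learning instructions. *NeurIPS*, 2019, with supplementary materials.

[2] E. Elhamifar, G. Sapiro and R. Vidal. Finding exemplars from pairwise dissimilarities via simultaneous sparse recovery. *NIPS*, 2012.

[3] E. Elhamifar, G. Sapiro and S. S. Sastry. Dissimilarity-based sparse subset selection. arXiv:1407.6810.

[4] I. E.-H. Yen, X. Lin, K. Zhong, P. Ravikumar and I. Dhillon. A convex exemplar-based approach to MAD-Bayes Dirichlet process mixture models. *ICML*, 2015.

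[5] A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. arXiv:1309.3256.

[6] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: Integrality of clustering formulations. arXiv:1408.4045.

[7] A. Del Pia and M. Ma. $k$-median: Exact recovery in the extended stochastic ball model. arXiv:2109.02547.

[8] D. Erlenkotter. A dual-based procedure for uncapacitated facility location. *Operations Research*, 1978.

[9] M. X. Goemans and M. Skutella. Cooperative facility location games. *SODA*, 2000.

[10] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 1955.

## Supplementary Materials: Proof of Theoretical Results

***Proof of Theorem 1.*** For $j\in\mathcal G_r$, let $\theta_j=d_{rj}+\lambda/|\mathcal G_r|$ be the threshold in conditions 2 and 3. By (3), $\sum_j\theta_j=F(Z^*)$. Take any feasible $Z$ and put $t_i=\max_j z_{ij}$. Since each column of $Z$ sums to one,

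$$\begin{aligned}
F(Z)-F(Z^*)&=\lambda\sum_i t_i+\sum_{i,j}(d_{ij}-\theta_j)\,z_{ij}\\
&\ge\lambda\sum_i t_i+\sum_{r\in\mathcal R}\ \sum_{i,j\in\mathcal G_r}(d_{ij}-\theta_j)\,t_i\\
&=\sum_{r\in\mathcal R}\ \sum_{i\in\mathcal G_r}t_i\sum_{j\in\mathcal G_r}(d_{ij}-d_{rj})\ \ge\ 0 .
\end{aligned}\tag{6}$$

The first inequality holds term by term. Across clusters, $d_{ij}-\theta_j>0$ by condition 2, and we lower $z_{ij}$ to $0$. Within a cluster, $d_{ij}-\theta_j\le0$ by condition 3, and we raise $z_{ij}$ to $t_i$. In the third line, the $|\mathcal G_r|$ copies of $-\lambda t_i/|\mathcal G_r|$ have cancelled $\lambda t_i$. The last inequality is condition 1. Hence $Z^*$ is optimal.

If $Z$ is also optimal, both inequalities are tight. The first forces $z_{ij}=0$ across clusters, and the second forces $t_i=0$ unless $i$ is a medoid. If each $r\in\mathcal R$ is the only medoid of $\mathcal G_r$, the column sums then give $Z=Z^*$. ∎

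***Proof of Corollary 1.*** For a nonempty $\mathcal S$, let $Z^{\mathcal S}$ assign each point to a nearest member of $\mathcal S$. Each member of $\mathcal S$ is assigned to itself, so $Z^{\mathcal S}$ selects exactly $\mathcal S$ and $F(Z^{\mathcal S})=\Phi(\mathcal S)$. Therefore

$$\min F\le\min\Phi\le\Phi(\mathcal R)=F(Z^*), \tag{7}$$

and Theorem 1 gives equality throughout. If the medoids are unique and $\mathcal S$ solves (1), then $Z^{\mathcal S}=Z^*$, so $\mathcal S=\mathcal R$. ∎

***Proof of Corollary 2.*** Neither (7) nor the two equalities in (6) use conditions 1–3. The left inequality of (5) follows from (7). For the right one, note that $z_{ij}$, $t_i-z_{ij}$ and $t_i$ all lie in $[0,1]$. Writing $m_i=\sum_{j\in\mathcal G_r}(d_{ij}-d_{rj})$ for $i\in\mathcal G_r$, we thus have

$$\begin{aligned}
(d_{ij}-\theta_j)z_{ij}&\ge-(\theta_j-d_{ij})_+,\\
(d_{ij}-\theta_j)z_{ij}&\ge(d_{ij}-\theta_j)t_i-(d_{ij}-\theta_j)_+,\\
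t_im_i&\ge-(-m_i)_+ .
\end{aligned}$$

In (6), use the first bound across clusters, the second within clusters, and the third in the final step. By (4), the subtracted terms sum to $\mathcal L_{inter}$, $\mathcal L_{intra}$ and $\mathcal L_{medoid}$, respectively. Hence $F(Z^*)-F(Z)\le\mathcal L_{medoid}+\mathcal L_{inter}+\mathcal L_{intra}$ for every feasible $Z$. ∎
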